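# A short convergence proof for a Monte Carlo sampling and penalty method for stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin et al. (Math Meth Oper Res 67:423–441, 2008) proposed a sampling and penalty method for stochastic programs with affine complementarity constraints. Their main theorem says that accumulation points of the stationary points it produces are almost surely C-stationary. It assumes Hölder continuity of the objective and its gradient, an upper bound on the penalized values, the MPEC linear independence constraint qualification, and rate conditions on the parameters. We derive this theorem from one algebraic identity and one normalization. The proof estimates no multiplier, and it needs only that the penalty parameter tend to infinity and the smoothing parameter to zero. We also recover their theorem on global solutions. Finally, we show that a second-order result they stated without proof fails as stated, and we prove a version for bounded sample Hessians.

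**Keywords** Stochastic mathematical program with equilibrium constraints · Monte Carlo methods · Penalization · C-stationarity

**Mathematics Subject Classification** 90C30 · 90C33 · 90C15

## 1 Introduction

The aim of this paper is to simplify the convergence theory of a numerical method for the stochastic mathematical program with equilibrium constraints (MPEC)

$$\begin{aligned}\min\ \ &\mathbb E[f(z,\omega)]\\ \text{s.t.}\ \ &g(z)\le 0,\quad h(z)=0,\\ &0\le y\perp \mathbb E[F(z,\omega)]\ge 0.\end{aligned}\tag{1.1}$$

Here $z=(x,y)\in\Re^{n+m}$ and $\omega\in\Omega$ is random. The functions $f,g,h,F$ take values in $\Re,\Re^{s_1},\Re^{s_2},\Re^m$ and are twice continuously differentiable.

Birbil et al. (2006) treated (1.1) by a sample-path method. Other sampling schemes appear in Meng and Xu (2006), Liu et al. (2011) and Zhang et al. (2012). Lin et al. (2008) combined sampling with a quadratic penalty on the smoothed Fischer–Burmeister function; a related deterministic penalty method is due to Huang et al. (2006). The main result proved by Lin et al. is their Theorem 4.2, on limits of stationary points.

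The obstacle in that theorem is to show that the multipliers of inactive constraints vanish in the limit, although each carries the diverging penalty parameter as a factor. Lin et al. do this by a chain of rate estimates. The deterministic literature offers two other routes. One determines the limits of the derivatives of the smoothing function on each class of indices and then controls the multipliers (Fukushima and Pang 1999; see also Mehlitz 2019). The other verifies a sequential optimality condition and then applies a theorem that converts it into C-stationarity (Andreani et al. 2019, Wang et al. 2026).

We bypass these steps. The two multipliers of a complementarity pair satisfy an exact linear equation whose coefficients are continuous even where the Fischer–Burmeister function is not differentiable. In the limit, this equation is the required complementary slackness. Thus we need no rate estimate, no limit of a derivative of the smoothing function, and no intermediate notion of stationarity. All indices are treated alike.

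The remaining ingredients are known. Normalizing multipliers is the device of McShane (1973), used for MPECs by Hoheisel et al. (2013) among others. On the zero set of the smoothing function, our identity (3.1) is the familiar formula for the normal to a hyperbola (cf. Kanzow 1996, Fukushima and Pang 1999). Wang and Biegler (2026, Eq. (24)) describe level sets of another smoothing function as shifted hyperbolas. Our contribution is to use the shifted formula as a relation between multipliers that passes directly to the limit.

We write $\nabla$ for the transposed Jacobian in $z$, and $\mathcal I_c(z):=\{i:c_i(z)=0\}$. Theorems 4.1–4.3 are numbered as in Lin et al. (2008). No result of that paper is used.

## 2 Preliminaries

Put $G(z):=y$ and $H(z):=\mathbb E[F(z,\omega)]$. Let $z^*$ be feasible for (1.1). An index $i$ is *biactive* if $G_i(z^*)=H_i(z^*)=0$.

**Definition 2.1** The *MPEC linear independence constraint qualification* (MPEC-LICQ) holds at $z^*$ if the components of $g,h,G,H$ that vanish at $z^*$ have linearly independent gradients there.

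**Definition 2.2** (cf. Scheel and Scholtes 2000) Consider multipliers $\alpha,\beta,\gamma,\delta$ with

$$\mathbb E[\nabla f(z^*,\omega)]+\nabla g(z^*)\alpha+\nabla h(z^*)\beta-\nabla G(z^*)\gamma-\nabla H(z^*)\delta=0,\tag{2.1}$$

$$0\le\alpha\perp-g(z^*)\ge0,\tag{2.2}$$

$$G_i(z^*)\gamma_i=H_i(z^*)\delta_i=0,\qquad i=1,\dots,m.\tag{2.3}$$

The point $z^*$ is *C-stationary* if there are such multipliers with $\gamma_i\delta_i\ge0$ for all biactive $i$. It is *B-stationary* if there are such multipliers with $\gamma_i,\delta_i\ge0$ for all biactive $i$.

The second name follows Lin et al. (2008); the property is also known as strong stationarity.

**Definition 2.3** *Lower-level strict complementarity* (LLSC) holds at $z^*$ if no index is biactive.

## 3 Monte Carlo sampling and penalty method

Let

$$\phi_\epsilon(a,b):=a+b-r,\qquad r:=\sqrt{a^2+b^2+\epsilon^2},$$

and let $\Phi_\epsilon$ apply $\phi_\epsilon$ componentwise to two vectors in $\Re^m$. The function $\phi_\epsilon(a,b)$ is jointly continuous in $(\epsilon,a,b)$. Squaring shows that $\phi_0(a,b)=0$ exactly when $a,b\ge0$ and $ab=0$.

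For $\epsilon>0$ and $t:=\phi_\epsilon(a,b)$, we have

$$r\,\nabla\phi_\epsilon(a,b)=(r-a,\ r-b)=(b-t,\ a-t).\tag{3.1}$$

The middle expression shows that both entries are positive. The last expression is the one we shall pass to the limit.

Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$. For any function $\psi(z,\omega)$, write

$$\psi^k(z):=\frac1k\sum_{\ell=1}^k\psi(z,\omega_\ell),\qquad \bar\psi(z):=\mathbb E[\psi(z,\omega)].$$

Given $\rho_k,\epsilon_k>0$, the method of Lin et al. (2008) solves

$$\begin{aligned}\min\ \ &\theta_k(z):=f^k(z)+\rho_k\|\Phi_{\epsilon_k}(y,F^k(z))\|^2\\ \text{s.t.}\ \ &g(z)\le0,\quad h(z)=0.\end{aligned}\tag{3.2}$$

The feasible sets of (1.1) and (3.2) are denoted by $\mathcal F$ and $\mathcal X$. As in that paper, $\mathcal F\neq\emptyset$.

## 4 Convergence analysis

Throughout this section, as in Lin et al. (2008),

$$F(z,\omega)=N(\omega)x+M(\omega)y+q(\omega)$$

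with $N,M,q$ integrable. The parameters may depend on the sample, and we assume that almost surely

$$\rho_k\to\infty,\qquad \epsilon_k\to0.\tag{4.1}$$

**Definition 4.1** A function $\psi$ is a *Hölder integrand* if $\psi(z,\cdot)$ is integrable for each $z\in\mathcal X$ and, for some $\sigma>0$ and some integrable $\kappa\ge0$,

$$\|\psi(z,\omega)-\psi(z',\omega)\|\le\kappa(\omega)\|z-z'\|^\sigma\qquad(z,z'\in\mathcal X).$$

This is the Hölder hypothesis of Lin et al., with the existence of the expectations made explicit. Since $F$ is affine, both $F$ and $\nabla F$ are Hölder integrands.

Accumulation points depend on the sample, so we need the law of large numbers with one null set for all points. We include the standard argument (cf. Shapiro et al. 2009, Chap. 7).

**Lemma 4.1** *Let $\psi$ be a Hölder integrand. Almost surely, whenever points $z^k\in\mathcal X$ tend to $z^*$ along a subsequence, $\psi^k(z^k)\to\bar\psi(z^*)$ along that subsequence.*

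*Proof* Let $D$ be a countable dense subset of the closed set $\mathcal X$. By the strong law of large numbers, almost surely $\kappa^k\to\bar\kappa$ and $\psi^k(z)\to\bar\psi(z)$ for all $z\in D$. For $z\in D$,

$$\|\psi^k(z^k)-\bar\psi(z^*)\|\le\kappa^k\|z^k-z\|^\sigma+\|\psi^k(z)-\bar\psi(z)\|+\bar\kappa\|z-z^*\|^\sigma.$$

The right side tends to $2\bar\kappa\|z-z^*\|^\sigma$, which can be made arbitrarily small. □

In each proof below we fix a sample path on which the assumptions on the parameters hold and Lemma 4.1 applies to the integrands involved. Limits are taken along a subsequence on which $z^k\to z^*$.

**Lemma 4.2** *Let $f$ be a Hölder integrand. Almost surely, whenever points $z^k\in\mathcal X$ tend to $z^*$ along a subsequence on which $\limsup\theta_k(z^k)\le\pi<\infty$, we have $z^*\in\mathcal F$ and $\bar f(z^*)\le\pi$.*

*Proof* Since $\theta_k(z^k)\ge f^k(z^k)\to\bar f(z^*)$, we get $\bar f(z^*)\le\pi$, and the penalty term in (3.2) is bounded. As $\rho_k\to\infty$, it follows that $\Phi_0(y^*,H(z^*))=\lim\Phi_{\epsilon_k}(y^k,F^k(z^k))=0$. □

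### 4.1 Limiting behavior of optimal solutions

For global solutions we use the usual comparison with a feasible point, as Lin et al. do. This subsection is not needed for the main theorem.

**Theorem 4.1** *Let $f$ be a Hölder integrand. Assume (4.1) and, almost surely,*

$$\sqrt{\rho_k}\,\epsilon_k\to0,\qquad\sqrt{\rho_k}\,(N^k-\bar N,\ M^k-\bar M,\ q^k-\bar q)\to0.\tag{4.2}$$

*If $z^k$ solves (3.2) for each $k$, then almost surely every accumulation point $z^*$ of $\{z^k\}$ solves (1.1).*

*Proof* Let $z\in\mathcal F$. Then $\phi_0(y_i,H_i(z))=0$, so the triangle inequality and (4.2) give

$$\sqrt{\rho_k}\,|\phi_{\epsilon_k}(y_i,F_i^k(z))|\le\sqrt{\rho_k}\,\big(2|F_i^k(z)-H_i(z)|+\epsilon_k\big)\to0.$$

Hence $\theta_k(z^k)\le\theta_k(z)\to\bar f(z)$. Apply Lemma 4.2 with $\pi=\bar f(z)$. □

Lin et al. assume $\rho_k\to\infty$, $\limsup\rho_k\epsilon_k<\infty$ and the second condition in (4.2) in all their theorems. These assumptions imply (4.1) and (4.2).

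### 4.2 Limiting behavior of stationary points

**Definition 4.2** A point $z^k\in\mathcal X$ is *stationary* for (3.2) if, for some $\alpha^k$ and $\beta^k$,

$$\nabla\theta_k(z^k)+\nabla g(z^k)\alpha^k+\nabla h(z^k)\beta^k=0,\tag{4.3}$$

$$0\le\alpha^k\perp-g(z^k)\ge0.\tag{4.4}$$

We now prove the main theorem, without its rate conditions.

**Theorem 4.2** *Let $f$ and $\nabla f$ be Hölder integrands, and assume (4.1). Suppose that $z^k$ is stationary for (3.2) for each $k$ and that $\sup_k\theta_k(z^k)<\infty$. Then, almost surely, every accumulation point $z^*$ of $\{z^k\}$ is feasible for (1.1), is C-stationary if the MPEC-LICQ holds at $z^*$, and is B-stationary if the LLSC holds there as well.*

*Proof* Lemma 4.2 gives feasibility. Therefore $t_i^k:=\phi_{\epsilon_k}(y_i^k,F_i^k(z^k))\to0$, and

$$u_i^k:=y_i^k-t_i^k\to G_i(z^*),\qquad v_i^k:=F_i^k(z^k)-t_i^k\to H_i(z^*).$$

By (3.1) and the chain rule, (4.3) reads

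$$\nabla f^k(z^k)+\nabla g(z^k)\alpha^k+\nabla h(z^k)\beta^k-\nabla G(z^k)\gamma^k-\nabla F^k(z^k)\delta^k=0,\tag{4.5}$$

where

$$(\gamma_i^k,\delta_i^k):=\mu_i^k\,(v_i^k,u_i^k),\qquad \mu_i^k:=-2\rho_kt_i^k/r_i^k,$$

and $r_i^k$ is the square root occurring in $t_i^k$. Since $u_i^k,v_i^k>0$ by (3.1), we have

$$\gamma_i^k\delta_i^k\ge0,\qquad u_i^k\gamma_i^k=v_i^k\delta_i^k.\tag{4.6}$$

Scale $(1,\alpha^k,\beta^k,\gamma^k,\delta^k)$ to unit length, and pass to a subsequence on which it tends to a unit vector $(\tau,\alpha,\beta,\gamma,\delta)$. Relations (4.4)–(4.6) are preserved by this scaling, with the first entry multiplying $\nabla f^k(z^k)$. Their coefficients converge by Lemma 4.1 and continuity. In the limit we obtain (2.1) with its first term multiplied by $\tau$, together with (2.2) and

$$\gamma_i\delta_i\ge0,\qquad G_i(z^*)\gamma_i=H_i(z^*)\delta_i.$$

Because $G_i(z^*)H_i(z^*)=0$, one side of the last equation is zero. Hence both are, which is (2.3).

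If $\tau=0$, we have found a nontrivial linear relation among the active gradients, contrary to the MPEC-LICQ. So $\tau>0$, and division by $\tau$ proves C-stationarity. Under the LLSC there is no biactive index, so $z^*$ is B-stationary. □

The rest of this section is a supplement. Lin et al. state, without proof, that the LLSC can be replaced by the following two conditions.

- The *weak second-order necessary condition* at $z^k$: the Hessian of $\theta_k+g^T\alpha^k+h^T\beta^k$ is positive semidefinite on the subspace orthogonal to the gradients of the active constraints of (3.2).
- *Asymptotic weak nondegeneracy*, a notion of Fukushima and Pang (1999). Lin et al. describe it only informally. We take it to mean that, for each biactive $i$, both entries of $\nabla\phi_{\epsilon_k}(y_i^k,F_i^k(z^k))$ stay bounded away from zero. This holds if $|y_i^k|$ and $|F_i^k(z^k)|$ are of the same order.

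We add a bound on the sample Hessians. Example 4.1 shows that this bound cannot simply be omitted. The test direction in the proof follows the idea of Fukushima and Pang (1999) and Scholtes (2001).

**Theorem 4.3** *Under the assumptions of Theorem 4.2, the following holds almost surely. Let $z^k\to z^*$ along an asymptotically weakly nondegenerate subsequence on which $\nabla^2f^k(z^k)$ is bounded and the weak second-order necessary condition eventually holds. If the MPEC-LICQ holds at $z^*$, then $z^*$ is B-stationary.*

*Proof* Continue the preceding proof. Since $\tau>0$, the unscaled multipliers converge. Suppose that, for some biactive $i$, one of $\gamma_i^k,\delta_i^k$ has a negative limit. Their ratio is that of the entries of $\nabla\phi_{\epsilon_k}$, which lie in $(0,2)$. By nondegeneracy, both limits are negative. The equation $\gamma_j^k+\delta_j^k=\mu_j^k(u_j^k+v_j^k)$ then shows that $\mu_i^k\to-\infty$, while $\mu_j^k$ is bounded if $j$ is not biactive.

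For a direction $d$, put $p:=\nabla G^Td$ and $w:=(\nabla F^k)^Td$. Require $d$ to be orthogonal to all $\nabla h_j(z^k)$ and to $\nabla g_j(z^k)$ for $j\in\mathcal I_g(z^*)$. Require also

$$\begin{aligned}(p_i,w_i)&=(\delta_i^k,-\gamma_i^k),\\ (p_j,w_j)&=(0,0)&&\text{for biactive }j\ne i,\\ v_j^kp_j+u_j^kw_j&=0&&\text{for }j\text{ not biactive}.\end{aligned}$$

The rows of this linear system tend to nonzero multiples of the gradients in Definition 2.1. Its least-norm solutions $d^k$ therefore exist and are bounded for large $k$. They are admissible in the second-order condition, since eventually $\mathcal I_g(z^k)\subseteq\mathcal I_g(z^*)$.

Let primes denote derivatives at $z^k$ along $d^k$, and omit $k$ from $t_j^k$ and $r_j^k$. By (3.1) and (4.6), $t_j'=0$ for every $j$, that is, $r_j'=p_j+w_j$. Differentiating $r_j^2$ twice gives $(r_j')^2+r_jr_j''=p_j^2+w_j^2$. Hence

$$t_j''=2p_jw_j/r_j,\qquad(\rho_kt_j^2)''=-2\mu_j^kp_jw_j.$$

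The second-order condition now yields the contradiction

$$0\le O(1)-2\sum_j\mu_j^kp_jw_j=O(1)+2\mu_i^k\gamma_i^k\delta_i^k\to-\infty.\qquad\square$$

The Hessian bound is automatic when $\Omega$ is compact, because $\nabla^2f$ is continuous.

*Example 4.1* Let $n=m=1$ and $\Omega=[1,\infty)$, with $\mathbb P(\omega>s)=s^{-1/3}$ for $s\ge1$. Take no equality constraints, and set

$$f=-x-y+\big((x-y)^2+\omega^{-4}\big)^{3/4},\qquad F=x,\qquad g=x^2+y^2-1.$$

The second derivative of $s\mapsto(s^2+\omega^{-4})^{3/4}$ lies between $0$ and $\frac32|s|^{-1/2}$, and its first derivative vanishes at $0$. Thus $f$ and $\nabla f$ are Hölder integrands with $\sigma=\frac12$ and constant $\kappa$. Choose

$$\rho_k=5\sqrt k,\qquad\epsilon_k=\frac3{2\rho_k},\qquad z^k=\Big(\frac3{\rho_k},\frac3{\rho_k}\Big).$$

All the parameter conditions of Lin et al. hold. The point $z^k$ is interior to $\mathcal X$, and there $t=\epsilon_k$, $r=3\epsilon_k$ and $\nabla\phi_{\epsilon_k}=(\frac13,\frac13)$. It follows that $\nabla\theta_k(z^k)=0$ and $\theta_k(z^k)\le1$. The sequence is asymptotically weakly nondegenerate, and even satisfies $G(z^k)=H(z^k)>0$.

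By symmetry, $(1,1)$ and $(1,-1)$ are eigenvectors of $\nabla^2\theta_k(z^k)$. The second derivatives along them are, respectively,

$$\frac{20}{27}\rho_k\qquad\text{and}\qquad\frac6k\sum_{\ell=1}^k\omega_\ell-\frac43\rho_k.$$

We have $\mathbb P(\max_{\ell\le k}\omega_\ell\le k^2)\le\exp(-k^{1/3})$. By the Borel–Cantelli lemma, almost surely the sample mean of $\omega$ eventually exceeds $k$, so the Hessian is eventually positive definite.

The limit $z^*=0$ satisfies the MPEC-LICQ, but its unique multipliers have $\gamma=\delta=-1$. It is not B-stationary, although every hypothesis of Theorem 4.3 in Lin et al. (2008) is met.

## 5 Choice of parameters

Theorem 4.2 places no link between $\rho_k$, $\epsilon_k$ and the sampling error. This matters when $(\bar N,\bar M,\bar q)$ is unknown, since Lin et al. then verify their rate condition only in probability.

For Theorem 4.1, suppose that $N,M,q$ have finite second moments. By the law of the iterated logarithm (Hartman and Wintner 1941), the errors of their sample means are almost surely $O(\sqrt{k^{-1}\log\log k})$. Hence $\rho_k=k^\lambda$ and $\epsilon_k=1/\rho_k$ satisfy (4.1) and (4.2) for every $\lambda\in(0,1)$.

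## 6 Extensions to quasi-Monte Carlo sampling and nonlinear constraints

Independence of the samples enters the proofs of Theorems 4.1–4.3 only through Lemma 4.1. Suppose instead that $\Omega$ is compact and that $\{\omega_\ell\}$ is a deterministic sequence along which the averages of every continuous function converge to its expectation. For jointly continuous $\psi$,

$$\|\psi^k(z^k)-\psi^k(z^*)\|\le\max_{\omega\in\Omega}\|\psi(z^k,\omega)-\psi(z^*,\omega)\|\to0,$$

so the conclusion of the lemma holds. With their other hypotheses unchanged, the three theorems then hold deterministically.

The proof of Theorem 4.2 uses affinity only to obtain $F^k(z^k)\to H(z^*)$ and $\nabla F^k(z^k)\to\nabla H(z^*)$. It therefore also covers nonlinear $F$, provided that $F$ and $\nabla F$ are Hölder integrands and $\nabla H=\mathbb E[\nabla F]$ on $\mathcal X$.

## 7 Conclusion

Under the Hölder, boundedness and MPEC-LICQ assumptions of Lin et al. (2008), C-stationarity follows by taking one normalized limit in the relations (4.4)–(4.6). Their rate conditions are not needed for this. The same relations give a short proof of B-stationarity under the second-order and nondegeneracy conditions of Sect. 4.2, provided that the sample Hessians are bounded.
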